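# Deterministic Algorithms for Universal Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

Cover's Universal algorithm earns the average wealth of all constant rebalanced portfolios. With $n$ stocks and $T$ days, its regret against the best of them is at most $(n-1)\ln(T+1)$. Kalai and Vempala approximate it in polynomial time, but their method is randomized and succeeds only with high probability. The known deterministic polynomial-time algorithms have regret bounds that are many times larger. We give a deterministic algorithm with regret at most $(n-1)\ln(1+T/n)+O(n)$, which is the worst-case regret of the Universal algorithm up to a constant per stock. On every market, its wealth is at least that of the Universal algorithm times $\exp(-O(n(\log\log T)^3))$. Its time per day is polynomial in $n$ and $\log T$.

## 1. Introduction

An investor who follows a constant rebalanced portfolio (CRP) fixes a fraction of wealth for each stock and trades daily to restore these fractions. The regret of an on-line strategy is the logarithm of the factor by which it trails the CRP that turns out to be best. A long line of work seeks strategies that have small regret on every market and are cheap to compute [3, 5, 6, 9, 10, 11, 12, 13, 15].

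Rebalancing can be profitable even when no stock is. Suppose three stocks take turns, so that each day one quadruples while the other two are halved. After three days all prices are back where they began, but the CRP with equal fractions has grown by a factor of $(5/3)^3$.

The benchmark in this area is Cover's UNIVERSAL algorithm [5]. Its worst-case ratio over $T$ days is given by [6]

$$\frac{\text{wealth of UNIVERSAL}}{\text{wealth of best CRP}}\ \ge\ \binom{T+n-1}{n-1}^{-1}\ \ge\ \frac1{(T+1)^{n-1}}.$$

Direct evaluation of UNIVERSAL takes time exponential in $n$. The main theorem of Kalai and Vempala [11] is that a random walk earns a $1-\epsilon$ fraction of its wealth with probability $1-\eta$, in time polynomial in $n$, $T$, $1/\epsilon$ and $\log(1/\eta)$.

Later algorithms are deterministic and much faster, but they give up the exponent $n-1$. Those of [12, 13, 15] have regret $n^2\operatorname{polylog}T$. Jézéquel, Ostrovskii and Gaillard [9] obtain regret $O(n\log(T+n))$ in time $\tilde O(n^2(T+n))$ per day. With exact minimization their bound is $30(n-1)\ln(T+16n)$. Jouanne, Santoni and Scullin [10] recently made the time per day independent of $T$, with a regret bound whose leading term is about $200\,n\ln T$. These constants sit in the exponent of the wealth ratio, so that $T^{-(n-1)}$ becomes $T^{-30(n-1)}$ or worse.

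We show that Cover's exponent requires neither randomness nor a daily cost polynomial in $T$. Our deterministic algorithm, D-UNIVERSAL, takes $O(n^4\log^8(T+n))$ operations per day. There is an absolute constant $A'$ such that on every market

$$\frac{\text{wealth of D-UNIVERSAL}}{\text{wealth of best CRP}}\ \ge\ \frac{e^{-A'n}}{(1+T/n)^{n-1}},$$

$$\frac{\text{wealth of D-UNIVERSAL}}{\text{wealth of UNIVERSAL}}\ \ge\ e^{-A'n(\ln\ln(16+T/n))^3}.$$

The first bound is at least $e^{-A'n}$ times the worst-case ratio of UNIVERSAL. It exceeds $1/(T+1)^{n-1}$, the ratio quoted in [11], once $n$ and $T$ are both above an absolute constant. The second bound is $T^{-o(n)}$, and it applies also to markets on which UNIVERSAL does much better than its worst case. To our knowledge, neither bound was known for a deterministic polynomial-time algorithm. We do not recover the factor $1-\epsilon$ of [11]. Unlike [10], we need to know $T$.

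The algorithm replaces Cover's integral by its Laplace approximation, which involves a log-determinant. This term is Vaidya's volumetric barrier [14]. It was brought to portfolios, and related to UNIVERSAL, in [9], where it is stabilized by a heavy logarithmic barrier. Our main contribution is a way to give the determinant essentially its natural weight $1/2$ and to dispense with that barrier. We use instead a regularizer that grows only at the scales where a stock has surprised the algorithm. The surprising day itself pays for this growth.

Several other ingredients are borrowed. Restarting once the algorithm is ahead comes from [12, 15], and linear bonus terms come from [15]. Cutkosky [7] clips unexpectedly large gradients and charges the difference to the comparator. Merging the days of small leverage into a quadratic, with a restart to keep the quadratic valid, is the compression idea of [10].

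## 2. Notation and Definitions

There are $n\ge2$ stocks and $T\ge1$ days. On day $t$ the price of stock $i$ is multiplied by $x^{(t)}_i\ge0$. We assume only that the vector $x^{(t)}$ is nonzero. A portfolio is a point of $\Delta=\{b\in\mathbb R^n_+:\sum_ib_i=1\}$, and $\mu$ is the uniform distribution on $\Delta$. After $t$ days, one dollar invested in the CRP $b$ is worth

$$P_t(b)=\prod_{s=1}^t b\cdot x^{(s)}.$$

Throughout, we put

$$\tau=2(T+n),\qquad L=\ln\tau,\qquad \delta=\frac1{10L},\qquad \beta=1-\delta,$$

so that $\delta<0.06$. We work in the smaller simplex $\Delta'=\{b\in\Delta: b_i\ge1/\tau\text{ for all }i\}$.

The *scale* of a number $s\in[1/\tau,1)$ is the integer $k(s)$ with $1\le2^{k(s)}s<2$. It lies between $1$ and $K=\lceil\log_2\tau\rceil$. Define

$$w_k=\min\{k,\,K+1-k\},\qquad \ell(s)=\ln^3\bigl(3+\log_2\min\{1/s,\ \tau s\}\bigr).$$

Then $1\le\ell(s)=O(L)$. Since $w_{k(s)}\le2+\log_2\min\{1/s,\tau s\}$, we also have $(1+\ln w_{k(s)})^3\le8\ell(s)$. All constants hidden by $O(\cdot)$ are absolute.

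Symmetric matrices are regarded as quadratic forms on $\mathcal T=\{h:\sum_ih_i=0\}$, and determinants are taken in an orthonormal basis of $\mathcal T$. For positive definite $Q$, the *leverage* of a vector $a$ is

$$\operatorname{lev}(a,Q)=\max_{0\ne h\in\mathcal T}\frac{(a\cdot h)^2}{h^\top Qh}.$$

It satisfies $\det(Q+aa^\top)=(1+\operatorname{lev}(a,Q))\det Q$.

We need three functions of $u>-1$:

$$\omega(u)=u-\ln(1+u),\qquad \psi(u)=\frac{u^2}{2+u},\qquad \nu(u)=\min\{1,\ln^2(1+u)\}.$$

The formula $\omega(u)=u^2\int_0^1\frac{s\,ds}{1+su}$ gives

$$\min\{\omega(u),u^2/2\}\ \ge\ \omega(|u|)\ \ge\ \frac{u^2}{2(1+|u|)},\qquad \omega(c|u|)\ge c^2\omega(|u|)\quad(0\le c\le1).\tag{1}$$

It also gives $\omega(u)\ge u^2/2$ for $u\le0$. Since $\psi(u)=u-2+4/(2+u)$, the function $\psi$ is convex and $2+u\le4+\psi(u)$. Finally, $e^s-1-s\ge\min\{1,s^2\}/e$ and the triangle inequality give

$$\nu(u)\le3\omega(u),\qquad \nu(\alpha)\le2\nu(z)+2\nu(u)\quad\text{if }1+\alpha=(1+z)(1+u)^{\pm1}.\tag{2}$$

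Time is counted in operations on real numbers, including logarithms and square roots.

## 3. Universal portfolios

Cover's investor gives an equal share of the initial dollar to each CRP and never moves money between them. The combined holdings on any day are then an average of all portfolios, weighted by their earnings so far.

**Definition 1 (UNIVERSAL)** *After day $t$, UNIVERSAL holds the portfolio*

$$\frac{\int_\Delta b\,P_t(b)\,d\mu(b)}{\int_\Delta P_t(b)\,d\mu(b)}.$$

The daily returns telescope, so the wealth of UNIVERSAL after $t$ days is

$$U_t=\int_\Delta P_t(b)\,d\mu(b).$$

We will compete with this wealth, without trying to reproduce the portfolios that earn it.

## 4. Efficient Approximation

Laplace's method estimates an integral by the peak of the integrand divided by the square root of a Hessian determinant. Our algorithm invests at the point where such an estimate is largest. The estimate is poor on a day when a stock of very uncertain weight supplies a large part of the return. On such a day we *clip* that stock from the recorded price vector, and compensate it with a bonus term.

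The algorithm records a list of nonnegative vectors $a_j$, called *rows*. Each row is either *kept* or *merged*. Put $z_j(b)=a_j\cdot b-1$. Let $\phi_j=\omega$ for a kept row, and $\phi_j(z)=z^2/2$ for a merged row. The algorithm also has a slope $\lambda_i$ for each stock, and a threshold $\kappa_{i,k}$ for each stock and scale. With $\chi(s)=s/(1+s)$, define on $\Delta'$

$$\begin{aligned}
R(b)&=\sum_{i=1}^n\Bigl(\lambda_ib_i+1000\sum_{k=1}^K\kappa_{i,k}\,\chi(2^kb_i)\Bigr),\\
G(b)&=R(b)+\sum_j\bigl(z_j(b)-\beta\phi_j(z_j(b))\bigr),\\
H(b)&=\sum_j\phi_j''(z_j(b))\,a_ja_j^\top,\\
F(b)&=G(b)-\frac1{2\beta}\ln\det H(b),\\
V(b)&=\sum_{j\text{ kept}}\nu(z_j(b)).
\end{aligned}$$

We call $F$ the *potential*. A point $m\in\Delta'$ is *stationary* if $\nabla F(m)\cdot(b-m)\le1/T$ for all $b\in\Delta'$.

**D-UNIVERSAL($M$)**

// $M$ = restart level, a positive integer

*Initial state.* There are $n$ kept rows, namely $(ne_i+\mathbf 1)/2$ for $i=1,\dots,n$. Set $\lambda_i=0$, $\kappa_{i,k}=1/w_k^2$, $Q_1=\dots=Q_{5M}=I$ and $m=(\frac1n,\dots,\frac1n)$.

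*On each day:*

1. Invest according to $m$ and observe the price relatives $x$. Put
$$p_i=\frac{x_im_i}{x\cdot m},\qquad \kappa_i=\kappa_{i,k(m_i)},\qquad J=\{i:p_i>\kappa_i\},\qquad \rho=\sum_{i\in J}p_i.$$
2. Clip the stocks in $J$. That is, form the row $a$ with
$$a_i=\frac{1}{1-\rho/2}\Bigl(\frac{x_i}{x\cdot m}\,\mathbb 1[i\notin J]+\frac\rho2\Bigr).$$
// Note that $a\cdot m=1$.
3. For each $i\in J$, add $\kappa_i/(8m_i)$ to $\lambda_i$, and add $\kappa_i/8000$ to $\kappa_{i,k(m_i)}$.
4. If $\operatorname{lev}(a,Q_g)>\delta^2/1000$ for some $g$, record $a$ as a kept row and add $aa^\top$ to the first such $Q_g$. Otherwise record $a$ as a merged row.
5. Replace $m$ by a stationary point of the new potential.
6. If $V(m)>M$, return to the initial state.

The days between consecutive restarts form an *epoch*. The initial $m$ is stationary by symmetry, and it has $V(m)=0$. So every portfolio in which we invest is stationary and satisfies $V(m)\le M$.

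Each row has inner product $1$ with some point of $\Delta'$, so its entries are at most $\tau$. The entries of $a_j/(a_j\cdot b)$ are also at most $\tau$ when $b\in\Delta'$. There are at most $\tau/2$ rows, and the initial ones contribute $\sum_i(nh_i/(1+nb_i))^2$ to $h^\top H(b)h$. Hence, at all times,

$$\tfrac49I\preceq H(b)\preceq\tau^4I\quad(b\in\Delta'),\qquad I\preceq Q_g\preceq\tau^4I.\tag{3}$$

## 5. Analysis

Let $W_t$ be the wealth of D-UNIVERSAL after $t$ days. We show that it is at least the wealth of a universal portfolio whose initial shares have been reduced by an explicit weight.

**Theorem 2** *There is a constant $A$ such that the following holds for all $n\ge2$ and $T\ge1$, with $M=\lceil AnL^2\rceil$. On every market and for every $t\le T$,*

$$W_t\ \ge\ \int_{\Delta'}P_t(b)\,\exp\Bigl(-A\sum_{i=1}^n\ell(b_i)\Bigr)\,d\mu(b).\tag{4}$$

*The algorithm is deterministic, uses $O(n^4L^8)$ operations on each day, and stores $O(n^3L^5)$ numbers.*

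**Corollary 3** *There is a constant $A'$ such that, on every market,*

*(a) $W_t\ge e^{-A'n(\ln\ln(16+T/n))^3}\,U_t$ for every $t\le T$;*

*(b) $W_T\ge e^{-A'n}(1+T/n)^{-(n-1)}\max_{b\in\Delta}P_T(b)$.*

Inequality (4) and the corollary are derived from Theorem 7 in Section 5.3. The bounds on time and memory are Theorem 13 in Section 6.

### 5.1 Analysis Overview

A new row affects the maximum of $F$ in two ways. It raises the maximum by tilting $G$, and it lowers the maximum by enlarging the determinant. With our weights, these effects cancel to first order. The regularizer $R$ has to absorb what is left, and it can do so if $p_i\le\kappa_i$ for all $i$. Clipping removes the stocks that violate this condition.

Setting every threshold to $1$ would make clipping unnecessary, but it would cost a constant for each stock and scale, which is $\Theta(n\log T)$ in all. Our initial thresholds are summable over the scales, so they cost $O(n)$. When a threshold has to grow, the normalization in step 2 yields a credit of $\rho/2$ that covers the increase.

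It remains to bound what clipping costs against a fixed CRP $b$. Clipping stock $i$ is harmless if $b_i\le m_i/2$. If $b_i$ is far above $m_i$, the harm is logarithmic in $b_i/m_i$, while the bonus from step 3 is linear in it. Thus only a few scales near $b_i$ matter, and each can be clipped only a few times.

### 5.2 Summary of determinant estimates

Fix a state of the algorithm and two points $m,b\in\Delta'$. We use the following notation for the rest of the paper:

$$h=b-m,\qquad y_i=\frac{h_i}{m_i},\qquad v_j=\sqrt{\phi_j''(z_j(m))}\;a_j,$$

$$u_j=v_j\cdot h,\qquad \sigma_j=\operatorname{lev}(v_j,H(m)),\qquad S=\sum_j\phi_j(u_j),\qquad B=\sum_ju_j^2.$$

For a kept row, $1+u_j=(a_j\cdot b)/(a_j\cdot m)>0$. For a merged row, $u_j=a_j\cdot h$. As $H(m)=\sum_jv_jv_j^\top$, we have

$$0\le\sigma_j\le1,\qquad \sum_j\sigma_j=n-1,\qquad u_j^2\le\sigma_jB.\tag{5}$$

Differentiating the determinant gives

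$$\nabla F(m)\cdot h=\nabla G(m)\cdot h+\frac1\beta\sum_{j\text{ kept}}\sigma_ju_j.\tag{6}$$

To pass from a determinant to an integral, we use Ball's form of the Brascamp–Lieb inequality. Barvinok and Rudelson [2] give a related determinant estimate for the volume of a polyhedron.

**Theorem 4** *([1, 4]) Let $\theta_j\in\mathbb R^d$ be unit vectors and let $c_j>0$ satisfy $\sum_jc_j\theta_j\theta_j^\top=I$. Then, for integrable $f_j\ge0$,*

$$\int_{\mathbb R^d}\prod_jf_j(\theta_j\cdot\xi)^{c_j}\,d\xi\ \le\ \prod_j\Bigl(\int_{\mathbb R}f_j\Bigr)^{c_j}.$$

**Corollary 5** *With $u_j=v_j\cdot h$,*

$$\int_{\mathcal T}\exp\Bigl(-\frac12\sum_j\omega(|u_j|)\Bigr)\,dh\ \le\ \frac{8^{n-1}}{\sqrt{\det H(m)}}.$$

**Proof.** Substitute $\xi=H(m)^{1/2}h$ and discard the rows with $\sigma_j=0$. Then $u_j=\sqrt{\sigma_j}\,\theta_j\cdot\xi$, where the $\theta_j$ are unit vectors with $\sum_j\sigma_j\theta_j\theta_j^\top=I$. By (1), $\omega(|u_j|)\ge\sigma_j\omega(|\theta_j\cdot\xi|)$. Apply Theorem 4 with $c_j=\sigma_j$ and $f_j(s)=e^{-\omega(|s|)/2}$. The integral of $f_j$ is at most $2\int_0^\infty(1+s/2)e^{-s/2}ds=8$. □

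The next lemma includes the known convexity of the volumetric barrier [14, 9], in the form we need.

**Lemma 6** *With $\kappa_i=\kappa_{i,k(m_i)}$,*

$$F(b)\le F(m)+\nabla F(m)\cdot h-\beta S-\sum_{j\text{ kept}}\sigma_j\omega(u_j)-222\sum_i\kappa_i\psi(y_i).$$

*Moreover, $\ln\det H$ is convex and $F$ is concave on $\Delta'$.*

**Proof.** We compare each part of $F$ with its tangent at $m$. At $b$, the function $\phi_j(z_j(\cdot))$ exceeds its tangent by exactly $\phi_j(u_j)$.

By the Cauchy–Binet formula, $\ln\det\sum_je^{s_j}v_jv_j^\top$ is the logarithm of a nonnegative combination of exponentials of linear forms in $s$. It is therefore convex in $s$, and its gradient at $0$ is $(\sigma_j)$. Take $s_j=-2\ln(1+u_j)$ for kept rows and $s_j=0$ for merged rows. This gives

$$\ln\det H(b)\ \ge\ \ln\det H(m)-2\sum_{j\text{ kept}}\sigma_ju_j+2\sum_{j\text{ kept}}\sigma_j\omega(u_j),$$

in which the first two terms on the right form the tangent.

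Every term of $R$ is concave. For $s=2^{k(m_i)}m_i\in[1,2)$, the tangent to $\chi$ at $s$ exceeds $\chi(s(1+y_i))$ by

$$\frac{s^2y_i^2}{(1+s)^2(1+s+sy_i)}\ \ge\ \frac{s}{(1+s)^2}\,\psi(y_i)\ \ge\ \frac29\,\psi(y_i).$$

Add these estimates and use $1/\beta\ge1$. □

### 5.3 Approximation suffices

The following theorem bounds the wealth of every CRP over one epoch in terms of our own wealth.

**Theorem 7** *There is an absolute constant $C$ with the following property. Let $M\ge37L$, and consider the state and the point $m$ just after step 5 on any day. Let $W$ and $P(b)$ be the factors earned by the algorithm and by the CRP $b$ since the epoch began. Then, for all $b\in\Delta'$,*

$$P(b)\,e^{-C\sum_i\ell(b_i)}\ \le\ W\,\frac{\sqrt{\det H(m)}}{n^{n-1}}\,\exp\Bigl(-\frac12\sum_j\omega(|u_j|)-\frac\delta6V(m)\Bigr).$$

The proof rests on four lemmas. The first, and most important, says that one day raises the potential by little more than the credit $\rho/2$.

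**Lemma 8** *Let $F$ and $m$ be the potential and the portfolio at the start of a day, and let $F^+$ be the potential after step 4. Let $b\in\Delta'$, and let $S$ refer to the rows present at the start of the day. Then*

$$F^+(b)\le F(m)+\frac1T+\frac\rho2.\tag{7}$$

*In addition,*

$$F^+(b)\le F(m)+2-\beta S,\qquad F^+(m)\ge F(m)-3L.\tag{8}$$

**Proof.** Let $a$ be the new row and $\phi$ its function. Put $z=a\cdot b-1=a\cdot h$ and $q=\phi''(z)\operatorname{lev}(a,H(b))$. Step 3 raises $R(b)$ by at most

$$\sum_{i\in J}\frac{\kappa_i}8(2+y_i)\ \le\ \sum_{i\in J}\frac{\kappa_i}8\bigl(4+\psi(y_i)\bigr)\ \le\ \frac\rho2+\sum_{i\in J}\kappa_i\psi(y_i),$$

because $\kappa_i<p_i$ on $J$. Step 4 raises $F(b)$ by at most $z-\frac1{2\beta}\ln(1+q)$.

Since $\sum_ih_i=0$, we have $z=\sum_{i\notin J}\gamma_iy_i$ with $\gamma_i=p_i/(1-\rho/2)$. These coefficients satisfy $\gamma_i\le2\kappa_i$ and sum to at most $1$. Convexity and $\psi(0)=0$ give $\psi(z)\le2\sum_{i\notin J}\kappa_i\psi(y_i)$. By Lemma 6 and the stationarity of $m$,

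$$F^+(b)-F(m)-\frac1T-\frac\rho2\ \le\ z-111\psi(z)-\beta S-\sum_{j\text{ kept}}\sigma_j\omega(u_j)-\frac{\ln(1+q)}{2\beta}.\tag{9}$$

The quantity $z-111\psi(z)$ is nonpositive unless $0<z<1/50$. This proves the first half of (8). For the second half, take $b=m$. Step 3 does not lower $F(m)$, and by (3) step 4 lowers it by at most $\frac1{2\beta}\ln(1+\frac94n\tau^2)\le3L$.

For (7), we show that the right side of (9) is nonpositive. We may assume that $0<z<1/50$ and $\beta S<z$. Then $S<0.023<\omega(1/4)$. By (1), every $|u_j|$ is below $1/4$ and $\phi_j(u_j)\ge u_j^2/3$. In particular, $0<B\le3S\le4z$. Put

$$E=h^\top H(b)h=\sum_{j\text{ kept}}\frac{u_j^2}{(1+u_j)^2}+\sum_{j\text{ merged}}u_j^2.$$

For $|u|\le1/4$ we have

$$\frac{u^2}{2(1+u)^2}\le\omega(u)+2|u|^3.$$

For $u\ge0$ this follows from (1). For $u<0$ it follows from $\omega(u)\ge u^2/2$ and $(1+u)^{-2}\le1+4|u|$. By the arithmetic-geometric mean inequality and (5),

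$$2|u_j|^3\ \le\ \frac{u_j^4}{3B}+3Bu_j^2\ \le\ \sigma_j\omega(u_j)+3Bu_j^2.$$

Summing over the rows gives $E/2\le S+\sum_{j\text{ kept}}\sigma_j\omega(u_j)+3B^2$. Hence

$$\beta S+\sum_{j\text{ kept}}\sigma_j\omega(u_j)\ \ge\ \frac{\beta E}2-48z^2.\tag{10}$$

Next let $\zeta=z/(1+z)$. Whether the new row is kept or merged, $\phi''(z)\ge(1+z)^{-2}$. Testing the leverage with the vector $h$ gives $q\ge\zeta^2/E$, and so $\ln(1+q)\ge\zeta^2/(E+\zeta^2)$. Therefore

$$\frac{\beta E}2+\frac{\ln(1+q)}{2\beta}\ \ge\ \frac{\beta(E+\zeta^2)}2+\frac{\zeta^2}{2\beta(E+\zeta^2)}-\frac{\zeta^2}2\ \ge\ \zeta-\frac{\zeta^2}2\ \ge\ z-\frac32z^2.$$

Together with (10), this bounds the right side of (9) by $50z^2-111\psi(z)$, which is negative for $0<z<1/50$. □

A merged row stands in for a logarithm, so it is accurate only while $z_j(m)$ is small. We use many matrices $Q_g$ in order that one of them is always free of rows whose values have moved far.

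**Lemma 9** *Let $M\ge37L$. After step 5, the new point $m^+$ satisfies $|z_j(m^+)|\le\delta/10$ for every merged row $j$.*

**Proof.** Use the notation of Lemma 8 with $b=m^+$. Since $F^+$ is concave and $m^+$ is stationary for it, $F^+(m^+)\ge F^+(m)-1/T$. Then (8) gives $\beta S\le3+3L$, so $S\le6L$. Let $V^+$ denote $V$ after step 4. The new row adds at most $1$ to it, so by (2)

$$V^+(m^+)\le2V(m)+6S+1\le2M+36L+1\le3M.$$

Let $m^\circ$ be the portfolio held on the day that row $j$ was created. At the start of that day, $V(m^\circ)\le M$. Consider the matrices $Q_g$ as they were then. They are built from $5M$ disjoint sets of kept rows. For one of these sets,

$$\sum_{r}\bigl(\nu(z_r(m^\circ))+\nu(z_r(m^+))\bigr)\le\frac{4M}{5M}<1.$$

If $\nu(z)<1$ then $z^2\le4\nu(z)$. So, for the corresponding $Q_g$ and for $h^\circ=m^+-m^\circ$,

$$h^{\circ\top}Q_gh^\circ=|h^\circ|^2+\sum_r\bigl(z_r(m^+)-z_r(m^\circ)\bigr)^2\le2+8.$$

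Row $j$ was merged, so $z_j(m^+)^2=(a_j\cdot h^\circ)^2\le10\,\delta^2/1000$. □

**Lemma 10** *In the setting of Theorem 7,*

$$R(b)+\sum_j\ln(a_j\cdot b)\ \le\ G(m)+2n-\frac12\sum_j\omega(|u_j|)-\frac\delta6V(m).$$

**Proof.** Fix a row, and write $\alpha=z_j(m)$, $z=z_j(b)$ and $u=u_j$. At $b$, the tangent at $m$ to this row's term in $G$ exceeds $\ln(a_j\cdot b)=z-\omega(z)$ by

$$X=\omega(z)-\beta\phi_j(\alpha)-\beta\phi_j'(\alpha)(z-\alpha).$$

For a kept row, $X=\delta\omega(z)+\beta\omega(u)$. By (2), $\omega(z)+\omega(u)\ge\nu(\alpha)/6$. Since $\beta-\delta\ge1/2$, we get $X\ge\frac12\omega(|u|)+\frac\delta6\nu(\alpha)$.

For a merged row, $u=z-\alpha$, and $|\alpha|\le\delta/10$ by Lemma 9. Expanding $\omega$ about $\alpha$ and using (1),

$$\begin{aligned}
X&=\Bigl(\omega(\alpha)-\frac{\beta\alpha^2}2\Bigr)+\Bigl(\frac\alpha{1+\alpha}-\beta\alpha\Bigr)u+\omega\Bigl(\frac u{1+\alpha}\Bigr)\\
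&\ge0.45\,\delta\alpha^2-1.2\,\delta|\alpha||u|+0.9\,\omega(|u|).
\end{aligned}$$

For $0\le s\le1/2$, the maximum of $s|u|-\omega(|u|)$ over $u$ is $\omega(-s)\le s^2$. Taking $s=3\delta|\alpha|$ gives

$$1.2\,\delta|\alpha||u|\le0.4\,\omega(|u|)+3.6\,\delta^2\alpha^2.$$

As $3.6\,\delta<0.45$, we conclude that $X\ge\frac12\omega(|u|)$.

Sum over the rows and use the concavity of $R$. This proves the claim with $\nabla G(m)\cdot h$ in place of $2n$. Kept rows have $u_j>-1$, so (5), (6) and stationarity give $\nabla G(m)\cdot h\le1/T+(n-1)/\beta\le2n$. □

The last lemma compares the clipped rows with the true market.

**Lemma 11** *In the setting of Theorem 7, let $\bar\rho$ be the sum of $\rho$ over the days of the epoch so far. Then*

$$\ln\frac{P(b)}W\ \le\ R(b)+\sum_j\ln(a_j\cdot b)-\frac{\bar\rho}2+O\Bigl(\sum_i\ell(b_i)\Bigr).$$

**Proof.** Consider one day. In this proof $m$ denotes that day's portfolio. Put $r_i=b_i/m_i$ and $Y=\sum_{i\notin J}p_ir_i$. Then $a\cdot b=(Y+\rho/2)/(1-\rho/2)$, while

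$$\frac{x\cdot b}{x\cdot m}=Y+\sum_{i\in J}p_ir_i\ \le\ \Bigl(Y+\frac\rho2\Bigr)\prod_{i\in J}\max\{1,2r_i\}.$$

It follows that

$$\ln\frac{x\cdot b}{x\cdot m}\ \le\ \ln(a\cdot b)-\frac\rho2+\sum_{i\in J}\ln\max\{1,2r_i\}.$$

Sum this over the epoch. The initial rows contribute at least $-n\ln2$ to $\sum_j\ln(a_j\cdot b)$. Also $R(b)\ge\sum_i\lambda_ib_i$, and each clipping of stock $i$ adds $\kappa_ir_i/8$ to $\lambda_ib_i$. So it is enough to show that, for each stock $i$, the terms

$$\ln\max\{1,2r_i\}-\kappa_ir_i/8\tag{11}$$

have sum at most $O(\ell(b_i))$ over the days on which $i$ is clipped.

Let $k=k(b_i)$ and $w=w_k$, and consider the clippings with $k(m_i)=k+d$. For these, $2^{d-1}<r_i<2^{d+1}$ and $\kappa_i\ge w_{k+d}^{-2}\ge(w+|d|)^{-2}$. Thus (11) is at most

$$\max\{0,d+2\}-\frac{2^{d-4}}{(w+|d|)^2}.$$

This is nonpositive outside a range $-1\le d\le d_0$, where $d_0=O(1+\ln w)$. Inside that range it is at most $d_0+2$.

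Each clipping at scale $k+d$ multiplies $\kappa_{i,k+d}$ by $1+1/8000$. None can occur once this threshold reaches $1$, because $p_i\le1$. So each $d$ in the range accounts for $O(1+\ln w)$ clippings. The total is $O((1+\ln w)^3)=O(\ell(b_i))$. □

**Proof (of Theorem 7).** At the start of an epoch, all $z_j(m)$ vanish and $H(m)=(n/2)^2I$. Also $R(m)\le4000n$, since $\sum_kw_k^{-2}<4$. Apply (7) once for each day of the epoch, taking $b$ to be the point chosen in step 5. For the current $F$ and $m$ this gives

$$F(m)\le4000n-(n-1)\ln\frac n2+1+\frac{\bar\rho}2.$$

By (3) and the choice of $\delta$,

$$G(m)-F(m)=\frac1{2\beta}\ln\det H(m)\le\frac12\ln\det H(m)+n.$$

Insert these two bounds in Lemma 10, and insert the result in Lemma 11. The terms $\bar\rho/2$ cancel. The terms of order $n$ are absorbed into $C\sum_i\ell(b_i)$, because $\ell\ge1$. □

**Proof (of inequality (4)).** Suppose an epoch ends with a restart. Then $\delta V(m)/6>AnL/60$. On the other hand, by (3),

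$$\frac12\ln\det H(m)+C\sum_i\ell(b_i)=O(nL).$$

If $A$ is large enough, Theorem 7 therefore gives $P(b)\le W$ for all $b\in\Delta'$. Over such an epoch we earn at least as much as every CRP in $\Delta'$.

For the epoch that contains day $t$, integrate Theorem 7 over $\Delta'$. The density of $\mu$ with respect to $(n-1)$-dimensional volume is $(n-1)!/\sqrt n\le n^{n-1}$. So Corollary 5 gives

$$\int_{\Delta'}P(b)\,e^{-C\sum_i\ell(b_i)}\,d\mu(b)\le8^{n-1}W.$$

Multiplying by the factors from the earlier epochs proves (4), provided that also $A\ge C+3$. □

**Proof (of Corollary 3).** (a) We use the shrinking argument of [3] and [11, Lemma 5]. The map $b\mapsto(1-n/\tau)b+\mathbf 1/\tau$ takes $\Delta$ onto $\Delta'$ and retains at least a $1-n/\tau$ fraction of each daily return. Hence

$$\int_{\Delta'}P_t\,d\mu\ \ge\ (1-n/\tau)^{t+n-1}U_t\ \ge\ e^{-n}U_t.$$

Next, $\log_2(\tau b_i)\le\log_2(\tau/n)+nb_i$, so

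$$\ell(b_i)^{1/3}\le\ln\bigl(3+\log_2(\tau/n)\bigr)+\ln(1+nb_i).$$

Since $\ln^3(1+s)=O(s)$ and $\sum_inb_i=n$, we get $\sum_i\ell(b_i)=O(n(\ln\ln(16+T/n))^3)$ on all of $\Delta'$. Now apply (4).

(b) The polynomial $P_T$ is a nonnegative combination of monomials $\prod_ib_i^{t_i}$ with $\sum_it_i=T$. As in [6], it is enough to treat a single monomial. We show that its weighted integral in (4) is at least $e^{-O(n)}(1+T/n)^{-(n-1)}$ times its maximum on $\Delta$, which is $\prod_i(t_i/T)^{t_i}$.

Assume that $t_n$ is the largest exponent. Let $\Omega$ consist of the points

$$b_i=\frac{t_i+1+\xi_i}{T+n},\qquad |\xi_i|\le\tfrac12\sqrt{t_i+1},\qquad \sum_i\xi_i=0.$$

On $\Omega$ we have $t_i+1\le\tau b_i\le3(t_i+1)$, so $\Omega\subseteq\Delta'$. We bound the measure of $\Omega$, the weight and the monomial in turn.

Choose $\xi_1,\dots,\xi_{n-1}$ independently and uniformly from their intervals. Their sum has a symmetric unimodal density, supported on an interval at most $n-1$ times as long as the one allowed for $\xi_n$. So $\xi_n$ is admissible with probability at least $1/(n-1)$. In the coordinates $b_1,\dots,b_{n-1}$, the density of $\mu$ is $(n-1)!$. Therefore

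$$\mu(\Omega)\ \ge\ \frac{(n-2)!}{(T+n)^{n-1}}\prod_{i<n}\sqrt{t_i+1}.$$

For $i<n$, the bound $\tau b_i\le3(t_i+1)$ gives $A\ell(b_i)\le\frac12\ln(t_i+1)+O(1)$. The bound $b_n\ge1/(2n)$ gives $A\ell(b_n)=O(n)$. So on $\Omega$ the weight in (4) is at least $e^{-O(n)}\prod_{i<n}(t_i+1)^{-1/2}$.

Finally, put $\varepsilon_i=\xi_i/(t_i+1)\in[-\frac12,\frac12]$. Since $t_i\varepsilon_i=\xi_i-\varepsilon_i$,

$$\sum_it_i\ln(1+\varepsilon_i)\ \ge\ \sum_i\bigl(\xi_i-\varepsilon_i-t_i\varepsilon_i^2\bigr)\ \ge\ -n.$$

So on $\Omega$ the monomial is at least $e^{-n}(T/(T+n))^T\ge e^{-2n}$ times its maximum. Multiply the three estimates and use $(n-2)!\ge e^{-O(n)}n^{n-1}$. □

## 6. The time per day

Merged rows enter the potential only through their number, their sum, and the sum of the matrices $a_ja_j^\top$. They therefore need only $O(n^2)$ memory. We first count the other rows.

**Lemma 12** *With $M=\lceil AnL^2\rceil$, the number of kept rows is always $O(n^2L^5)$.*

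**Proof.** Each kept row other than the initial $n$ multiplies some $\det Q_g$ by more than $1+\delta^2/1000$. By (3), each of the $5M$ determinants stays between $1$ and $\tau^{4n}$. So there are $O(MnL/\delta^2)$ such rows. □

For step 5 we use a scaled gradient iteration on boxes of fixed relative size. A similar iteration appears in [10].

**Theorem 13** *With $M=\lceil AnL^2\rceil$, each day of D-UNIVERSAL can be carried out deterministically in $O(n^4L^8)$ operations, with $O(n^3L^5)$ numbers in memory.*

**Proof.** Lemma 12 gives the memory bound, and it shows that all steps except step 5 fit in the stated time. Let $F$ now be the potential in step 5. The *gap* of a point $c$ is $\max_{\Delta'}F-F(c)$. We start from the portfolio just held, whose gap is at most $2+3L$ by (8).

Put $\Gamma(b)=H(b)-\nabla^2R(b)$. In the notation of Section 5.2, the second derivative of $\ln\det H$ at $m$ along $h$ is

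$$\operatorname{tr}(H^{-1}H'')-\operatorname{tr}\bigl((H^{-1}H')^2\bigr)\ \le\ 6\sum_{j\text{ kept}}\sigma_ju_j^2\ \le\ 6\,h^\top H(m)h.$$

It is nonnegative by Lemma 6. Hence $0.9\,\Gamma\preceq-\nabla^2F\preceq5\,\Gamma$ everywhere on $\Delta'$.

Given the current iterate $c$, let $D=\{b\in\Delta':|b_i-c_i|\le c_i/2\text{ for all }i\}$. On $D$, each $a_j\cdot b$ and each $1+2^kb_i$ is between $1/2$ and $3/2$ times its value at $c$. Since $\chi''(s)=-2/(1+s)^3$, this implies

$$\tfrac14\Gamma(c)\preceq-\nabla^2F(b)\preceq40\,\Gamma(c)\qquad(b\in D).$$

The next iterate is the maximizer over $D$ of the quadratic

$$\nabla F(c)\cdot(b-c)-20\,(b-c)^\top\Gamma(c)(b-c),\tag{12}$$

which is a lower bound for $F(b)-F(c)$ on $D$.

Let $\hat b$ maximize $F$ on $D$, and put $\hat h=\hat b-c$. At $b=c+\hat h/160$, the value of (12) is

$$\frac1{160}\Bigl(\nabla F(c)\cdot\hat h-\frac18\hat h^\top\Gamma(c)\hat h\Bigr)\ \ge\ \frac{F(\hat b)-F(c)}{160}.$$

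If $|\hat h_i|<c_i/2$ for all $i$, then by concavity $\hat b$ maximizes $F$ on all of $\Delta'$. Otherwise $c_i/\hat b_i-1\in\{1,-1/3\}$ for some $i$. In that case we apply Lemma 6 with base point $\hat b$. We have $\nabla F(\hat b)\cdot(c-\hat b)\le0$, and all thresholds are at least $K^{-2}$, so $F(\hat b)-F(c)\ge K^{-2}$. In both cases the iteration lowers the gap by at least $\min\{\text{gap},K^{-2}\}/160$.

A small gap implies stationarity. All thresholds are at most $2$, so by (3) there is a bound $\Lambda=\tau^{O(1)}$, with $\Lambda\ge1$, on $|h^\top\nabla^2F\,h|$ for all differences $h$ of points of $\Delta'$. Suppose the gap of $c$ is at most $\gamma=1/(2\Lambda\tau^2)$. For $b\in\Delta'$ and $s=1/(\Lambda\tau)$, Taylor's theorem at $c+s(b-c)$ gives

$$s\,\nabla F(c)\cdot(b-c)-\Lambda s^2/2\le\gamma.$$

Thus $\nabla F(c)\cdot(b-c)\le1/\tau$, and $c$ is stationary.

It is enough to maximize (12) to within $\gamma/320$, since this preserves half of the guaranteed progress while the gap exceeds $\gamma$. We stop at the first stationary iterate, which is recognized by testing the $n$ vertices of $\Delta'$. This takes $O(LK^2+\ln(1/\gamma))=O(L^3)$ iterations.

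In each iteration, computing $\Gamma(c)$ and $\nabla F(c)$ by (6) costs $O(n^2)$ per kept row, plus $O(n^3+nL)$. By Lemma 12 this is $O(n^4L^5)$. The coefficients of (12) are bounded by $\tau^{O(1)}$. The set $D$ has $O(n)$ facets and contains a copy of $\Delta'$ shrunk by the factor $2\tau$. The ellipsoid method [8] therefore solves (12) to the required accuracy in $O(n^2L)$ steps of $O(n^2)$ operations each. The total is $O(n^4L^8)$. □

This completes the proof of Theorem 2.

## 7. Practical considerations

The numerical constants were chosen to keep the proofs short, and the resulting $A$ and $A'$ are very large. The improvement over the bounds of [9, 10] is therefore asymptotic. We have not run experiments or analyzed rounding errors.

On short markets one can keep every row and never restart. The proof of (4) is unaffected, since Lemma 9 is needed only for merged rows. Also, Corollary 3(a) holds at every $t\le T$ and depends on $T$ only through a double logarithm. A generous upper bound on the horizon is thus enough for that guarantee.

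The algorithm can also insure the random walk of [11]. Place $\epsilon/2$ of the money in D-UNIVERSAL and the rest in their algorithm, run with accuracy $\epsilon/2$. The combination still earns a $1-\epsilon$ fraction of $U_T$ with probability $1-\eta$. For every outcome of the random choices, it also satisfies both bounds of Corollary 3 up to the factor $\epsilon/2$.

## 8. Conclusions

A deterministic algorithm, with daily time and memory polynomial in $n$ and $\log T$, attains the worst-case regret of UNIVERSAL up to an additive $O(n)$. On each individual market, its log-wealth is at most $O(n(\log\log T)^3)$ below that of UNIVERSAL.

We do not know whether the factor $(\log\log T)^3$ can be removed. Nor do we know whether a deterministic polynomial-time algorithm can earn a $1-\epsilon$ fraction of the wealth of UNIVERSAL on every market.
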